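# The Price of a Planning Oracle in Fatigue-aware Online Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform shows lists of items to users who may click, read on, or abandon it. Wang and Tulabandhula proposed a Thompson sampling algorithm for this problem, with a regret bound of $\tilde O(N^{5/2}\sqrt T)$ for $N$ items and $T$ rounds. They leave business rules to an oracle that optimizes the list for any given user model. We determine how far this design can be taken. Their algorithm has linear regret under a fixed rule on three items. When rules may change with the sales history and lists have at most $K$ items, the optimal regret with polynomially many oracle calls is
$$\tilde\Theta\big(\min\{T,\;NK+K^{1/4}\sqrt{NT}\}\big),$$
whereas exponentially many calls give $\tilde O(\sqrt{NT})$. Hence the exponent $5/2$ can be lowered to $1$ and no further. The exponent $1$ is also optimal for a fixed rule with an approximate oracle.

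## 1 Introduction

A newsletter or notification feed can rarely be arranged freely. A notice may have to precede an offer, a sponsored slot may have to be filled, and the admissible combinations change as products sell. Such rules are usually built into an optimizer. A learning system supplies a model of the user, and the optimizer returns the best admissible list.

Wang and Tulabandhula (2019) follow this design in the sequential choice model of Cao and Sun (2019). At each item, a user does one of three things:

1. She clicks it, and the platform earns its revenue.
2. She skips it and reads on.
3. She skips it and abandons the platform, which pays a penalty.

Their algorithm, SBORS, perturbs all estimated click probabilities in the same direction and calls the optimizer. Its analysis needs the optimal payoff to increase with every click probability. Business rules can destroy this property. If a low-revenue item must precede a high-revenue one, the platform wants the first item *not* to be clicked. Which direction is optimistic then depends on lists that the learner has not yet seen.

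One remedy is to call the optimizer at all $2^N$ corners of a confidence box. We ask what polynomially many calls can achieve.

We make three contributions. First, we show that SBORS can have linear regret, however it is tuned (Theorem 1). Second, we prove a lower bound for every policy that uses the oracle, and match it up to logarithms with a new sampling algorithm (Theorem 2). For $K=N$ there are three regimes:

| Horizon | Polynomially many calls | Unlimited calls |
|---|---|---|
| $N\le T\le N^2$ | $T$ | $\sqrt{NT}$ |
| $N^2\le T\le N^{5/2}$ | $N^2$ | $\sqrt{NT}$ |
| $T\ge N^{5/2}$ | $N^{3/4}\sqrt T$ | $\sqrt{NT}$ |

Third, we show that the long linear regime persists for a fixed rule if the oracle is only approximate (Theorem 3).

## 2 Literature Review

### 2.1 Sequential choice and cascading bandits

Without business rules, Cao and Sun (2019) prove $O(N\sqrt{T\log T})$ regret, along with the monotonicity lemma that SBORS uses. The correlated sampling in SBORS comes from Agrawal et al. (2017). For cascading bandits with equal revenues (Kveton et al. 2015), Vial et al. (2022) show that the minimax rate is $\tilde\Theta(\sqrt{NT})$. Liu et al. (2022) extend such variance-aware bounds to monotone problems with triggered arms. We sum confidence widths as these papers do, weighting each item by its probability of being viewed (Q. Wang and Chen 2017).

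### 2.2 Combinatorial bandits with an oracle

Access through an oracle that takes a parameter vector, and regret against a fraction of the optimum, are standard (Chen et al. 2013). That framework assumes monotonicity, as does the general reduction of Agarwal et al. (2024). S. Wang and Chen (2018) analyze Thompson sampling without monotonicity, but need an exact oracle and incur a term exponential in the solution size. Our algorithm has none of these limitations.

### 2.3 Lower bounds

Zhang and Combes (2021) and Hamidi and Bayati (2020) show that particular versions of Thompson sampling fail in high dimension. Hazan and Koren (2016) prove oracle lower bounds for adversarial losses. Our bounds concern stochastic users and hold for all policies that use the oracle. Hiding a random partition from queries is a familiar device (Feige et al. 2011). Here it must also be hidden from a learner who observes clicks.

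## 3 Model

Item $i\in[N]$ has a known revenue $r_i\in[0,1]$ and an unknown click probability $u_i$. After each skip, the user abandons with unknown probability $p=1-q$, at a known cost $c\in[0,1]$. A click or an abandonment ends the session. The platform observes the response to every viewed item.

For a list $S=(i_1,\dots,i_\ell)$ of distinct items, the probability of reaching position $k$ and the expected payoff are
$$w_k=\prod_{j<k}q(1-u_{i_j}),\qquad U(S;u,q)=\sum_{k}w_k\big(r_{i_k}u_{i_k}-cp(1-u_{i_k})\big)\in[-1,1].$$

**Rules.** The rule in round $t$ is a nonempty family $\mathcal F_t$ of lists of length at most $K\le N$. It is set at the start of the round, as a possibly random function of $(u,q)$ and the past lists and responses. A rule is *fixed* if it does not change with $t$.

**Oracle.** Given a query $(u',q')\in[0,1]^{N+1}$, a *$\gamma$-approximate oracle* returns some $S\in\mathcal F_t$ with
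$$U(S;u',q')\ge\gamma\max_{S'\in\mathcal F_t}U(S';u',q').$$
Here $0<\gamma\le1$, and the oracle is *exact* if $\gamma=1$. Its choice among valid answers is arbitrary and may depend on the history.

**Policies.** A *$Q$-call policy* knows $N,K,T,r,c$ and makes at most $Q$ adaptive queries per round. It displays a list returned in that round or, if the rule is fixed, in any round so far. Its memory and computation are unlimited. Its regret is
$$\mathrm{Reg}_\gamma(T)=\mathbb E\sum_{t=1}^T\Big[\gamma\max_{S\in\mathcal F_t}U(S;u,q)-U(S^t;u,q)\Big],$$
where $S^t$ is the displayed list. We write $\mathrm{Reg}=\mathrm{Reg}_1$. Throughout, $N,T\ge2$, and $c_0,C_0$ denote positive absolute constants that may change between occurrences.

## 4 Algorithm

### 4.1 The combinatorial problem

**Lemma 1.**

1. For every list, $U$ is affine in each $u_i$ and nondecreasing in $q$.
2. With $w_k$ computed under $(u,q)$,
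$$|U(S;u',q')-U(S;u,q)|\le2\sum_kw_k\big(|u'_{i_k}-u_{i_k}|+(1-u_{i_k})|q'-q|\big).$$
3. If $\mathcal F$ is closed under deleting an item from a list, then $\max_{S\in\mathcal F}U(S;u,q)$ is nondecreasing in $u$.

Part 3 covers a cap on the list length. It does not cover mandatory slots or precedence requirements.

### 4.2 The precursor: correlated sampling

SBORS starts each estimate with one fictitious success and one fictitious failure. It replaces an estimate $\hat v$ based on $n$ observations, fictitious ones included, by
$$\hat v+\theta\Big(\sqrt{\alpha\hat v(1-\hat v)/(n+1)}+\sqrt{\beta/n}\Big).$$
The seed $\theta$ is the maximum of $R$ standard Gaussians. It is drawn afresh each round and shared by $q$ and all the $u_i$.

**Theorem 1.** There is an instance with three items, a fixed rule and an exact oracle on which SBORS has regret $\Omega(T)$ for every fixed $\alpha,\beta,R$. This holds whether or not its samples are clipped to $[0,1]$.

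### 4.3 Two-point sampling

Our algorithm draws each parameter from a distribution on at most two points. It borrows variance inflation from Agrawal and Goyal (2013), and optimism through several samples from Agrawal and Jia (2017).

Set
$$L=\log(4N^2T^2),\qquad \varepsilon=\min\Big\{1,\sqrt{N\sqrt K\,L/T}\Big\},\qquad R=\lceil134K\varepsilon^{-2}\log T\rceil .$$
Then $R=O(T+K\log T)$. Let $T_i$ and $c_i$ count the views and clicks of item $i$ so far. Put $\hat u_i=c_i/T_i$ and $\rho_i=\sqrt{L/T_i}$. A sample $u'$ has independent coordinates, of three kinds.

- **Settled items**, with $c_i\ge4L/\varepsilon^2$. Set $u'_i=\hat u_i$.
- **Cold items**, which are unsettled and have $T_i<18KL$. Set $u'_i=1$ with probability $1/(K+1)$, and $u_i'=0$ otherwise.
- **Warm items**, which are all the others. If $\hat u_i\le1/2$, put
$$\mu=\max\{\hat u_i,\rho_i^2\},\qquad\sigma=3\rho_i\sqrt{K\mu},\qquad d=\min\{\mu,\sigma\}.$$
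Draw $u_i'$ from the law on $\{\mu-d,\ \mu+\sigma^2/d\}$ with mean $\mu$. Its variance is $\sigma^2$. If $\hat u_i>1/2$, apply this recipe to $1-\hat u_i$ and subtract the result from $1$.

Warm samples lie in $[0,1]$, since $\mu\le1/2$ and $\sigma^2/d\le\max\{\mu,9K\rho_i^2\}\le1/2$.

Let $N_q$ count all skips, and let $\hat p$ be the fraction of them followed by abandonment. Put $\bar q=1-(\sqrt{\hat p}-\sqrt{L/N_q})_+^2$, with $\bar q=1$ if $N_q=0$.

> **Algorithm 1 (two-point sampling).** In each round:
>
> (a) Draw $R$ independent samples $u^{(1)},\dots,u^{(R)}$.
>
> (b) Query each $(u^{(j)},\bar q)$ and receive $S^{(j)}$. Display the list with the largest $U(S^{(j)};u^{(j)},\bar q)$.
>
> (c) Update the counts.

## 5 Regret Analysis

For a call budget $Q$, let $\Lambda=\lceil\log(100QNT^2)\rceil$.

**Theorem 2 (Main Result).**

(a) For every instance, every sequence of rules and every $\gamma$-approximate oracle, Algorithm 1 satisfies
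$$\mathrm{Reg}_\gamma(T)\le C_0\min\big\{T,\ NKL^2+K^{1/4}\sqrt{NTL}\big\}.$$

(b) For every $Q$-call policy there are an instance, a sequence of rules and an exact oracle with
$$\mathrm{Reg}(T)\ge c_0\Lambda^{-6}\min\big\{T,\ NK+K^{1/4}\sqrt{NT}\big\}.$$

The rules in part (b) depend on the history. A fixed rule suffices when the oracle is approximate, which is the natural assumption if planning is NP-hard.

**Theorem 3.** Let $K=N\ge C_0\Lambda$ and $T\le c_0N^2/\Lambda$. For every $Q$-call policy there are an instance, a fixed rule and a $\frac12$-approximate oracle with $\mathrm{Reg}_{1/2}(T)\ge T/100$.

Since $\min\{T,N^2\}\le N\sqrt T$, Algorithm 1 always has regret $\tilde O(N\sqrt T)$. Taking $T$ near $N^2$ in either lower bound shows that no policy with polynomially many calls achieves $\tilde O(N^a\sqrt T)$ with $a<1$.

**Proof Sketch.** For the upper bound, tilt each two-point law so that its mean is the true $u_i$. Because $U$ is affine in each coordinate, the tilted sample has the correct expected payoff for *every* list. The tilt is small enough that the actual sampler is nearly optimistic with inverse-polynomial probability.

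For the lower bound, each rule consists of many public lists and one hidden list. The hidden list puts half of the uncertain items where clicks hurt, and half where clicks help. This split is correlated with the truth but uniformly random given the learner's information. Almost surely by the standards of a polynomial budget, each query is then answered by a public list, which shows few uncertain items.

**Key Lemmas.** Call a round *good* if every viewed item satisfies
$$|\sqrt{\hat u_i}-\sqrt{u_i}|\le\rho_i,\qquad|\sqrt{1-\hat u_i}-\sqrt{1-u_i}|\le\rho_i,$$
and if $|\sqrt{\hat p}-\sqrt p|\le\sqrt{L/N_q}$ whenever $N_q>0$.

**Lemma 2 (Concentration).** Each round is good with probability at least $1-1/T$. In a good round,
$$0\le\bar q-q\le\min\{1,4\sqrt{pL/N_q}\},$$
and every possible sample satisfies $|u_i'-u_i|\le e_i(T_i)$. Here $e_i(0)=1$, and for $n\ge1$,
$$e_i(n)=3\varepsilon u_i+\frac{18KL}{n}+6\sqrt{\frac{KLu_i}{n}}\;\mathbf 1\{nu_i\le9L/\varepsilon^2\}.$$

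**Lemma 3 (Optimism without monotonicity).** In a good round, for every list $S$ of length at most $K$, a single sample satisfies
$$\mathbb P\big(U(S;u',\bar q)\ge U(S;u,q)-7\varepsilon\big)\ge\frac{\varepsilon^2}{134K}.$$

**The hard instance.** Fix an integer $n$ and a number $\delta\in(0,1/2]$. Put
$$\eta=\frac{\delta}{10},\qquad y_0=\frac{\log 2}{n},\qquad\lambda=\frac{e^\eta}{8},\qquad\omega=\lceil6\sqrt{n\Lambda}\rceil,$$
$$m=9\Lambda+m',\qquad m'=\min\big\{\lceil484\Lambda/\eta^2\rceil,\ \omega\lceil\log_2(\omega/\eta)\rceil\big\}.$$
Assume $m\le n/100$ and $4n+3\le K$. Take $c=0$ and any $p\le\delta/(200K)$. Call $-\log(1-u_i)$ the *mass* of item $i$. There are four kinds of items.

- There are $2n$ **ordinary items** of revenue $1/2$, arranged in pairs. In pair $j$, an independent uniform sign $\zeta_j$ decides which member has mass $(1+\delta)y_0$. The other has mass $(1-\delta)y_0$.
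- A **prize** $x$ has revenue $1$ and click probability $1/2$.
- There are $2n+2$ **fillers**, with revenue $0$ and click probability $0$.
- The **stoppers** $b_{jk}$ and $b_j$, for $0\le j,k\le m$, have click probability $1$. Their revenues lie in $[0,1]$ and are given by
$$2r(b_{jk})-1=e^{ky_0}(2\lambda e^{jy_0}-1),\qquad 2r(b_j)-1=\lambda e^{jy_0}.$$

For disjoint sets $C^-,C^+$ of ordinary items with sizes $j,k\le m$, the *public lists* are
$$\text{I}:\ (C^-,\,x,\,C^+,\,b_{jk},\,\text{rest}),\qquad\qquad\text{II}:\ (C^-,\,b_j,\,x,\,\text{rest}).$$
Sets are displayed in index order, and "rest" means all remaining ordinary items. No actual user passes a stopper, so a public list shows at most $2m$ ordinary items.

A *split* $(A,B)$ puts one member of each pair in $A$ and the other in $B$. Its *hidden list* is
$$(\text{fillers},\,B,\,x,\,A).$$
Each rule consists of all public lists and one hidden list.

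**Lemma 4 (Hiding).** Fix any query and draw a uniformly random split. With probability at least $1-e^{-\Lambda}$, some public list is worth at least as much as the hidden list under that query.

In the *idealized game*, the oracle optimizes over public lists only, with a fixed tie-breaking order.

**Lemma 5 (Persistent gap).** Suppose $24mT_0\delta^2\le n^2$. In each of the first $T_0$ rounds of the idealized game, the split can be drawn so that:

1. it is uniform given the learner's history and internal randomness;
2. the true payoff of its hidden list exceeds that of every public list by at least $0.025\,\delta$ in expectation.

Lemmas 2 and 3 give Theorem 2(a). Lemmas 4 and 5 give Theorem 2(b): a constant $\delta$ yields the term $NK$, and a small $\delta$ yields $K^{1/4}\sqrt{NT}$. In particular, the $NK$ construction works for any known $p\le1/(400K)$.

## 6 Comparison with UCB Algorithms

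The next result shows which assumptions the lower bound needs. Its proof is the usual variance-aware UCB argument.

**Theorem 4.** The bound $\mathrm{Reg}_\gamma(T)=O(\sqrt{NTL}+NL^2)$ is achievable in each of these cases:

1. with $2^N$ calls per round, for arbitrary rules;
2. with one call per round, if the rules are closed under deletion;
3. with one call per round, for arbitrary rules, if the oracle also accepts altered revenues.

The gap in Theorem 2 is therefore the price of exploring only by changing the user model and replanning. Thompson sampling explores in this way whatever its prior, posterior approximation or correlation structure. A method that can add bonuses to revenues avoids the gap.

## 7 Conclusion

Under general business rules, correlated sampling can fail completely. Two-point sampling attains the best regret possible with polynomially many oracle calls, up to logarithms, and the best bound of the form $N^a\sqrt T$ has $a=1$.

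Two questions remain open. Our lower bounds let either the rule or the approximate oracle react to the history. For a fixed rule with an exact oracle, we know only that the rate lies between $\min\{T,\sqrt{NT}\}$ and the bound of Theorem 2(a). Also, our rates are worst-case over $p$ and $c$, and we have not determined their dependence on these two parameters.

## Appendix A: Proofs of Lemmas

### Proof of Lemma 1

Let $G_k$ be the expected payoff on reaching position $k$, and $H_k$ the expected payoff after skipping it. Then $G_{\ell+1}=0$ and
$$G_k=u_{i_k}r_{i_k}+(1-u_{i_k})H_k,\qquad H_k=qG_{k+1}-(1-q)c.$$
Backward induction gives $-c\le H_k\le G_{k+1}\le1$, and with it part 1.

Mark quantities under $(u',q')$ by primes, and write $i=i_k$. Then
$$G_k'-G_k=(u_i'-u_i)(r_i-H_k')+(1-u_i)\big[(q'-q)(G'_{k+1}+c)+q(G'_{k+1}-G_{k+1})\big].\tag{1}$$
Unrolling (1) gives part 2.

For part 3, take an optimal list and raise one coordinate $u_i$. If $i$ is absent, or sits at a position $k$ with $r_i\ge H_k$, the payoff does not fall. Otherwise $G_k\le H_k\le G_{k+1}$. Deleting $i$ then gives an optimal list whose payoff does not depend on $u_i$. ∎

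### Proof of Lemma 2

Generate the responses to each item, and the abandonment decisions, from independent Bernoulli sequences. The mean $\hat v$ of the first $n$ terms of a Bernoulli$(v)$ sequence satisfies $\mathbb P(n\,\mathrm{kl}(\hat v,v)>L)\le2e^{-L}$, by Chernoff's bound. Also,
$$\mathrm{kl}(\hat v,v)\ge(\sqrt{\hat v}-\sqrt v)^2+(\sqrt{1-\hat v}-\sqrt{1-v})^2.$$
A union bound over at most $2NT$ initial segments proves the first claim.

Now take a good round. The bound on $\bar q$ follows from $0\le\sqrt p-\sqrt{1-\bar q}\le2\sqrt{L/N_q}$.

A settled item has $\rho_i\le\varepsilon\sqrt{\hat u_i}/2$. So $\hat u_i/u_i$ lies between $(1+\varepsilon/2)^{-2}$ and $(1-\varepsilon/2)^{-2}$, which gives $|\hat u_i-u_i|\le3\varepsilon u_i$.

A cold item has $e_i(T_i)\ge1$.

A warm item with $\hat u_i\le1/2$ satisfies
$$|u_i-\mu|\le3\rho_i\sqrt\mu=\sigma/\sqrt K.\tag{2}$$
Indeed, if $\hat u_i\ge\rho_i^2$, then $|u_i-\hat u_i|\le\rho_i(2\sqrt{\hat u_i}+\rho_i)$. Otherwise $0\le u_i\le4\rho_i^2$. By (2) and $u_i\ge0$, the value $u_i$ lies between the two support points. The same statements hold for $1-u_i$ when $\hat u_i>1/2$.

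In both cases $\sqrt\mu\le\sqrt{u_i}+\rho_i$, so
$$|u_i'-u_i|\le d+\sigma^2/d\le2\sigma+9K\rho_i^2\le6\rho_i\sqrt{Ku_i}+15K\rho_i^2.$$
Finally, an unsettled item has $\sqrt{T_iu_i}\le\sqrt{c_i}+\sqrt L\le3\sqrt L/\varepsilon$, so the indicator in $e_i$ equals $1$. ∎

### Proof of Lemma 3

Let $u^\circ$ equal $\hat u$ on settled items and $u$ elsewhere. Since $\sum_kw_ku_{i_k}\le1$, Lemma 1 gives $U(S;u^\circ,q)\ge U(S;u,q)-6\varepsilon$.

Let $\mathbb Q$ be the product law on the sampler's support points with mean $u^\circ$. It exists by the proof of Lemma 2. Because $U$ is affine in each coordinate, $\mathbb E_{\mathbb Q}U(S;u',q)=U(S;u^\circ,q)$. Since $|U|\le1$, the event
$$E=\{U(S;u',q)\ge U(S;u^\circ,q)-\varepsilon\}$$
has $\mathbb Q(E)\ge\varepsilon/3$.

Let $J$ be the position in $S$ of the first cold item with $u_i'=1$, and let $J=\infty$ if there is none. Items after position $J$ do not affect the payoff. So $E$ depends only on $J$ and the warm coordinates in $S$, which are independent under both laws. We bound the second moment of the likelihood ratio of these variables.

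- Each possible value of $J$ has $\mathbb P$-probability at least $1/(e(K+1))$. So $J$ contributes a factor of at most $e(K+1)$.
- A two-point law of variance $\sigma^2$ whose mean is shifted by $\Delta$ contributes the factor $1+\Delta^2/\sigma^2$. By (2), each of the at most $K$ warm coordinates contributes at most $1+1/K$.

By Cauchy–Schwarz, $\mathbb Q(E)^2\le e^2(K+1)\,\mathbb P(E)$. Hence $\mathbb P(E)\ge\varepsilon^2/(134K)$. Replacing $q$ by $\bar q\ge q$ can only raise the sampled payoff. ∎

### Values of the lists in the hard instance

For a vector $u'$, write $y_i\in[0,\infty]$ for the masses of ordinary items, $Y(C)$ for their sum over $C$, and $Y$ for their total. Put $z=u'_x$ and $V(S)=2U(S;u',1)-1$. On this scale the prize pays $1$, an ordinary item pays $0$, and no click pays $-1$.

The *core* $(B,x,A)$ of the hidden list has value
$$V_{\rm core}=ze^{-Y(B)}-(1-z)e^{-Y}.\tag{3}$$
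For a public list, put
$$\kappa=e^{-jy_0},\quad M=jy_0-Y(C^-),\quad P=Y(C^+)-ky_0,\quad\xi=(1-z)e^{-P}.$$
If its stopper has $u'=1$, the choice of stopper revenues gives
$$V_{\rm I}=e^M\big[\kappa(z-\xi)+2\lambda\xi\big],\qquad V_{\rm II}=\lambda e^M.\tag{4}$$
If its stopper has $u'=0$, either type has value
$$ze^{-Y(C^-)}-(1-z)e^{-Y}.\tag{5}$$

### Proof of Lemma 4

*Step 1: reductions.* Recall that $c=0$. Because of the fillers, the hidden list is worth at most $(q')^{2n+2}U(\text{core};u',1)$. A public list $S$ has length $2n+2$, so it is worth at least $(q')^{2n+2}U(S;u',1)$. We may therefore compare the values $V$.

The value of a public list is affine in its stopper's parameter. By (3) and (5), it suffices to find a public list with $Y(C^-)\le Y(B)$ whose value in (4) is at least $V_{\rm core}$.

We use Hoeffding's inequality in the following form. For independent uniform signs $s_j$, the sum $\sum s_ja_j$ exceeds $(2\Lambda\sum a_j^2)^{1/2}$ with probability at most $e^{-\Lambda}$. Let $W=\sum_i\min\{y_i,1/\Lambda\}$, which depends only on the query.

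*Step 2: the case $W\ge9$.* Apply the inequality to the differences of the truncated masses within pairs. Their squares sum to at most $W/\Lambda$. So with probability at least $1-e^{-\Lambda}$,
$$Y(B)\ge(W-\sqrt{2W})/2>\log8.$$
Then $V_{\rm core}\le1/8\le\lambda$, and the type II list with $C^-=\emptyset$ suffices.

*Step 3: balance when $W<9$.* Call an item *large* if $y_i>1/\Lambda$. There are at most $9\Lambda$ large items, and each has $y_i>y_0$. For the other items, sort the numbers $|y_i-y_0|$ as $v_1\ge v_2\ge\cdots$, padding with zeros. Then $v_1\le1$ and $\sum_lv_l\le11$.

We split the random sum into a head and a tail, as in Montgomery-Smith (1990). We claim that some $h$, depending only on the query, satisfies
$$\sum_{l\le h}v_l+2\Big(\Lambda\sum_{l>h}v_l^2\Big)^{1/2}\le\sum_{l\le m'}v_l+\eta.\tag{6}$$

If $m'=\lceil484\Lambda/\eta^2\rceil$, take $h=m'$ and use $\sum_{l>h}v_l^2\le121/h$.

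Otherwise $m'=\omega J$ with $J=\lceil\log_2(\omega/\eta)\rceil$. The second term on the left of (6) is at most $2\sqrt{2n\Lambda}\,v_{h+1}\le\omega v_{h+1}/2$. There are two possibilities.

- Some $h\in\{0,\omega,\dots,(J-1)\omega\}$ has $v_{h+\omega}\ge v_{h+1}/2$. Then that term is at most $v_{h+1}+\dots+v_{h+\omega}$, and (6) holds.
- No such $h$ exists. Then $v_{m'+1}\le2^{-J}\le\eta/\omega$, and $h=m'$ works.

Now collect the large items and the $m'$ other items with the greatest deviations. Put those with $y_i>y_0$ in $C^+$, and those with $y_i<y_0$ in $C^-$. Both sets have size at most $m$, and $P,M\ge0$.

Since $|A|=|B|$, subtracting $y_0$ from every mass preserves the comparison of $Y(A)$ with $Y(B)$. Bound the contributions of the large items and of the first $h$ others by their absolute values. Apply Hoeffding's inequality to the rest, whose squared pair coefficients sum to at most $2\sum_{l>h}v_l^2$. By (6), with probability at least $1-e^{-\Lambda}$,
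$$Y(A)\le Y(B)+P+M+\eta.\tag{7}$$
If some mass is infinite, then $P=\infty$ and (7) is trivial.

*Step 4: comparison.* Put $s=e^{-Y(B)}$ and $g=s-s^2e^{-M-\eta}\le s$. By (3) and (7),
$$V_{\rm core}\le s(z-\xi)+\xi g.\tag{8}$$
We now arrange that
$$Y(C^-)\le Y(B),\qquad s\le\kappa e^M,\qquad g\le2\lambda e^M.\tag{9}$$
The first two inequalities are equivalent. The third holds because $g\le e^{M+\eta}/4$.

Suppose the first inequality fails. Then $Y(B)$ and $M$ are both at most $my_0\le0.01$, so $g\le1-e^{-0.08}<2\lambda$. In this case replace $C^-$ by $\emptyset$, keeping the numbers $s$, $g$ and $\xi$. Now $\kappa=1$ and $M=0$, and both (8) and (9) hold.

If $\xi\le z$, then (8) and (9) give $V_{\rm core}\le V_{\rm I}$. If $\xi>z$, then $z<1/2$ because $\xi\le1-z$, and
$$V_{\rm core}\le zs-\xi(s-g)\le zg\le\lambda e^M=V_{\rm II}.\qquad∎$$

### Proof of Lemma 5

In the idealized game, the oracle's answers carry no information about $\zeta$. The likelihood of the responses factors over items. So, given the learner's history and internal randomness, the signs $\zeta_j$ are independent. Their posterior probabilities $\pi_j$ of being $+1$ depend only on the view and click counts.

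*Choice of the split.* Draw labels $s_j$ independently across pairs. If $\pi_j\ge1/2$, copy $\zeta_j$, but turn a $+1$ into $-1$ with probability $(\pi_j-1/2)/\pi_j$. Act symmetrically if $\pi_j<1/2$. Given the learner's information, the labels are independent and uniform, and
$$\mathbb E[s_j\zeta_j\mid\text{history}]=1-|2\pi_j-1|.$$
Put in $A$ the member of pair $j$ that would have the larger mass if $\zeta_j$ were $s_j$. This proves part 1.

*Information.* Compare with the model in which every ordinary item has mass $y_0$, and hence click probability $u_0=1-e^{-y_0}$. One view of an ordinary item contributes divergence at most
$$\frac{(\delta y_0)^2}{u_0(1-u_0)}\le2\delta^2y_0.$$
There are at most $2mT_0$ such views. The mutual information between $\zeta$ and the history is at most the average divergence from any reference law. So Pinsker's inequality gives
$$\frac12\sum_j\mathbb E(2\pi_j-1)^2\le I(\zeta;\text{history})\le4mT_0\delta^2y_0\le\frac n8.$$
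By Cauchy–Schwarz, $\chi=\frac1n\sum_js_j\zeta_j$ satisfies $\mathbb E\chi\ge1/2$.

*Payoffs.* At the true parameters, $z=1/2$, $Y=2\log2$ and $Y(B)=(1-\delta\chi)\log2$. By (3),
$$\mathbb EV_{\rm core}=\tfrac14\,\mathbb E\,2^{\delta\chi}-\tfrac18\ge\tfrac18+0.086\,\delta.$$
Every public list has $|M|,|P|\le\delta my_0\le\delta/100$. At $z=1/2$, (4) reads
$$V_{\rm I}=e^M\big[\lambda+(\kappa/2-\lambda)(1-e^{-P})\big].$$
Thus both types have value at most $\lambda+\delta/100\le1/8+0.025\,\delta$.

On the original payoff scale, the gap at $q=1$ is at least $0.03\,\delta$. Abandonment costs the hidden list at most $Kp\le0.005\,\delta$, and it cannot help a public list. ∎

## Appendix B: Proofs of Theorems

### Proof of Theorem 1

Let $r=(0,1,1)$, $u=(0,1,\frac12)$, $q=\frac34$, $c=0$ and $\mathcal F=\{(1,2),(3)\}$. The two lists are worth $3/4$ and $1/2$.

Consider the responses that would occur if $(3)$ were displayed forever. With positive probability, the estimates of SBORS satisfy $\hat u_3\in[1/3,2/3]$ and $\hat q\ge1/3$ in every round. To see this, condition on long favorable initial segments of the two Bernoulli sequences, then apply Hoeffding's inequality and a union bound.

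On this event, the multipliers of $\theta$ for $u_3$ and $q$ in round $t$ are at most $a/\sqrt t$, where $a=\sqrt3(\sqrt\alpha+\sqrt\beta)$. The seeds are independent of these sequences. With positive probability they satisfy $a|\theta_t|\le\sqrt t/20$ for every $t$, because the individual failure probabilities are below $1$ and summable.

Suppose both events occur. While items 1 and 2 are unviewed, they receive the same sample $v$. Since $0\le q'\le21/20$, the sampled value of $(1,2)$ is
$$q'v(1-v)\le\frac{21}{80}<\frac13-\frac1{20}\le u_3'.$$
By induction, SBORS always displays $(3)$, and it loses $1/4$ per round. ∎

### Proof of Theorem 2(a)

Apply Lemma 3 to an optimal list of $\mathcal F_t$. In a good round, all $R$ samples fail with probability at most $1/T$. So, except with probability $2/T$, the selected sample $u'$ and list $S^t$ satisfy
$$U(S^t;u',\bar q)\ge\gamma\max_{S\in\mathcal F_t}U(S;u,q)-7\varepsilon,$$
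and the bounds of Lemma 2 hold.

In Lemma 1(2), $w_k$ is the probability of a view and $w_k(1-u_{i_k})$ is the probability of a skip. Taking all counts at the start of each round, we obtain
$$\mathrm{Reg}_\gamma(T)\le4+7\varepsilon T+2\,\mathbb E\sum_{\text{views}}e_i(T_i)+2\,\mathbb E\sum_{\text{skips}}\min\{1,4\sqrt{pL/N_q}\}.$$

*Bounding the sum over views.* There is at most one click per round, so the terms $3\varepsilon u_i$ contribute at most $3\varepsilon T$ in expectation. For each item, each value of $T_i$ occurs at most once. The other terms therefore contribute $O(KL^2+\sqrt K\,L/\varepsilon)$ per item.

*Bounding the sum over skips.* Rounds that start with $N_q<K$ contribute at most $2K$. In any later round, $N_q$ at most doubles. These rounds contribute $O(\sqrt{pLZ})$, where $Z$ is the final number of skips. The quantity $p\,\mathbb EZ$ is the expected number of abandonments, which is at most $T$. The total is $O(K+\sqrt{LT})$.

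Thus
$$\mathrm{Reg}_\gamma(T)=O\big(\varepsilon T+N\sqrt K\,L/\varepsilon+NKL^2+\sqrt{LT}\big).$$
The choice of $\varepsilon$ and the trivial bound $2T$ finish the proof. ∎

### Proof of Theorem 2(b)

The rule consisting of all one-item lists, with $r_i=1$ and $c=0$, gives an $N$-armed Bernoulli bandit. Its minimax regret is at least $c_0\min\{T,\sqrt{NT}\}$ (Auer et al. 2002). This proves the claim when $K<C_0\Lambda^6$.

Otherwise let $n=\lfloor K/(10^4\Lambda^3)\rfloor$. For any $\delta\in[1/T,1/2]$ we have $\lceil\log_2(\omega/\eta)\rceil\le2\Lambda$. So, if $C_0$ is large enough,
$$m\le\bar m:=23\Lambda^{3/2}\sqrt n\le n/100.$$
Use $G=\min\{T,\lfloor N/(4n)\rfloor\}$ independent groups of $2n$ ordinary items. The groups share the prize, fillers and stoppers, which number at most $2n+3+(m+2)^2\le N/2$. All lists have length at most $4n+3\le K$.

Choose $T_0\le T/G$ with $24mT_0\delta^2\le n^2$. Run the hard instance on each group in turn for $T_0$ rounds, with the splits of Lemma 5. In any remaining rounds, offer a single list. The exact oracle breaks ties in favor of public lists, and among them as in the idealized game.

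Couple the real and idealized games. They agree until some query makes the hidden list strictly better than all public lists. In the idealized game, each query is determined by the learner's history and internal randomness. By Lemmas 4 and 5, the games differ with probability at most $QTe^{-\Lambda}\le\delta/100$. Regret in the real game is nonnegative in every round, and all payoffs lie in $[0,1]$. Averaging over $\zeta$ therefore gives
$$\mathrm{Reg}(T)\ge(0.025-0.01)\,\delta\,GT_0.\tag{10}$$

*The term $NK$.* Take $\delta=1/2$, so that $m=O(\Lambda)$. Take $T_0=\min\{\lfloor T/G\rfloor,\lfloor n^2/(6m)\rfloor\}$. Then (10) is at least
$$c_0\min\{T,\ Nn/\Lambda\}\ge c_0\min\{T,\ NK/\Lambda^4\}.$$

*The term $K^{1/4}\sqrt{NT}$.* Take $T_0=\lfloor T/G\rfloor$ and $\delta=\min\{1/2,\ n/\sqrt{24\bar mT_0}\}$, which is at least $1/T$. Then (10) is at least
$$c_0\min\{T,\sqrt{nNT/\bar m}\}\ge c_0\min\{T,\ K^{1/4}\sqrt{NT}/\Lambda^{3/2}\}.$$

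Use whichever choice gives the larger bound, and fix a value of $\zeta$ with at least average regret. ∎

### Proof of Theorem 3

*Instance.* Let $n=\lfloor N/6\rfloor-1$, $m=1000\Lambda$, $q=1$ and $c=0$. The items are as follows.

- There are $n$ pairs of ordinary items of revenue $1/2$. A uniform split $(A,B)$ is drawn once. Items of $A$ have mass $5/n$, and items of $B$ have mass $0$.
- The prize $x$ has revenue $1$ and click probability $0.3$.
- One stopper $b$ has revenue $0.3$ and click probability $1$.
- There are two blocks $\Phi_1,\Phi_2$ of $2n+2$ fillers each.

The fixed rule consists of
$$S^*=(\Phi_1,\Phi_2,B,x,A),\qquad D=(b,x,\text{all ordinary items}),\qquad(x),$$
and the lists $S_C=(\Phi_1,C)$ for all sets $C$ of at most $n/10$ ordinary items. The true payoff of $S^*$ is $0.3+0.35(1-e^{-5})\in(0.647,0.65)$. Every other list is worth at most $0.3$.

*Oracle.* Call a pair *exposed* if, before the current round, it has received a click or more than $n/100$ views. Given a query, let $C$ consist of all members of exposed pairs and the $m$ other ordinary items with the largest $u_i'$. If fewer than $m$ remain, take them all.

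The idealized oracle returns the best of $D$, $(x)$ and $S_C$. The real oracle gives the same answer whenever that answer is feasible and $\frac12$-approximate. Otherwise it returns an optimal list. We show, in the idealized game, that the oracles rarely differ.

*Feasibility.* Every list returned so far shows at most $m$ items from unexposed pairs. The expected number of pairs ever exposed is therefore at most $100mT/n+5mT/n$. If $c_0$ is small, Markov's inequality shows that at most $n/40$ pairs are exposed, with probability at least $0.99$. If $C_0$ is large, then $m\le n/20$, and so $|C|\le n/10$ throughout.

*Approximation.* Fix a query, and define $z$, $Y$ and $V_{\rm core}$ as in (3). Let $a$ be the probability of passing $\Phi_1$ under the query, and let $g=(q')^{2n+2}\ge a$. Put
$$U_0=z+\tfrac12(1-z)(1-e^{-Y}),\qquad U_1=\tfrac12(1+V_{\rm core})\le\min\{U_0,\tfrac12(1+z)\}.$$
Under the query,
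$$U(D)\ge\min\{0.3,\ gU_0\},\qquad U(S^*)\le agU_1,\qquad U(S_C)\ge\tfrac12ag(1-e^{-Y(C)}).$$
Every $S_{C'}$ is worth at most $\min\{1/2,gU_0\}\le2U(D)$. It remains to treat $S^*$.

- If $z\ge1/3$, then $U(S^*)\le(1+z)/2\le2z$, so the list $(x)$ suffices.
- If $z<1/3$ and $Y(C)\ge\log3$, then $U(S^*)\le2ag/3\le2U(S_C)$.
- If $V_{\rm core}\le0.2$, then $U(S^*)\le\min\{0.6,gU_0\}\le2U(D)$.

Suppose, then, that $z<1/3$ and $Y(C)<\log3$. Each ordinary item outside $C$ has mass at most $(\log3)/m$. Let $W$ be their total mass.

Given the history, the pairs are independent, and each unexposed pair has posterior odds between $e^{-0.05}$ and $e^{0.05}$. Each item outside $C$ thus lies in $B$ with probability at least $0.48$. By Hoeffding's inequality, with probability at least $1-e^{-\Lambda}$,
$$Y(B)\ge0.48W-\sqrt{\frac{\Lambda W\log3}{2m}}\ge0.45W-0.005.$$
Put $v=e^{-W}$ and use $v^{0.45}\le0.55+0.45v$. Then (3) gives
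$$V_{\rm core}\le0.34\,v^{0.45}-\tfrac29v<0.2,$$
so the third case applies.

*Conclusion.* The oracles differ with probability at most $0.01+QTe^{-\Lambda}\le0.02$. If they never differ, every round contributes at least $0.023$ to $\mathrm{Reg}_{1/2}$. In any case, every round contributes at least $-0.33$. The average regret is at least
$$(0.98\cdot0.023-0.02\cdot0.33)\,T\ge T/100,$$
and some fixed split attains this. ∎

### Proof of Theorem 4

Let $\underline u_i=(\sqrt{\hat u_i}-\rho_i)_+^2$ and $\bar u_i=\min\{1,(\sqrt{\hat u_i}+\rho_i)^2\}$. Use the interval $[0,1]$ for unviewed items. In a good round, $u_i\in[\underline u_i,\bar u_i]$, and this interval has length at most $4\rho_i\sqrt{u_i}+4\rho_i^2$. All queries use $\bar q$.

In case 1, query every corner of this box and display the answer with the largest value. A function that is affine in each coordinate attains its maximum over a box at a corner.

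In case 2, query $\bar u$ and apply Lemma 1(3).

In case 3, query $\bar u$ with revenues $r_i'=(r_i\underline u_i+\bar u_i-\underline u_i)/\bar u_i\in[0,1]$. The first term on the right of (1) becomes
$$(u_i-\underline u_i)(1-r_i)+(\bar u_i-u_i)(1-H_k'),$$
which lies between $0$ and $2(\bar u_i-\underline u_i)$. So every list is overvalued, and Lemma 1(2) holds with the interval lengths as errors.

In all three cases, the displayed list has a queried value of at least $\gamma$ times the true optimum. Sum the errors as in the proof of Theorem 2(a). With $T_i$ denoting the final counts, the views contribute
$$O\Big(NL^2+\mathbb E\sum_i\sqrt{Lu_iT_i}\Big)=O\big(NL^2+\sqrt{NTL}\big),$$
because $\mathbb E\sum_iu_iT_i\le T$. The skips contribute $O(K+\sqrt{LT})$. ∎
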